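# Smooth Approximation of Uniform $P$-Functions and Continuation Methods for Nonsmooth Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noninterior continuation methods smooth the complementarity condition, but they need the underlying function to be differentiable. We ask whether a nondifferentiable uniform $P$-function can itself be smoothed within its class. Convolution fails already in the plane. Nevertheless, a continuous map $F:\Re^n\to\Re^n$ is a locally uniform limit of polynomial uniform $P$-functions if and only if it is a $P_0$-function. For a Lipschitz-continuous uniform $P$-function, we construct $C^\infty$ approximations whose Jacobians converge at every point of differentiability. Our bounds on their modulus and Lipschitz constant are worse than the original ones, but independent of the accuracy. With these approximations, a continuation method converges globally and R-linearly. The approximations are defined implicitly, and we do not bound the cost of evaluating them.

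**Key words.** nonlinear complementarity problems, uniform $P$-functions, $P_0$-functions, smoothing, polynomial approximation, continuation methods.

**AMS (MOS) subject classifications.** 90C33, 41A29, 65H10.

**Abbreviated title.** Smoothing of Uniform $P$-Functions.

## 1 Introduction

This paper concerns nonlinear complementarity problems whose defining map $F$ is a uniform $P$-function. Much of their theory needs no derivatives. Continuity gives a unique solution (Moré [10]) and a central path (Kojima, Mizuno and Noma [9]). It also suffices for the bounded level sets behind the continuation method of Kanzow [7]. To apply Newton's method, Kanzow replaces the minimum function by a smooth function $\varphi_\mu$, see also [1], and assumes that $F$ is continuously differentiable. This leaves a question: can $F$ be smoothed too, in such a way that it remains a uniform $P$-function?

For strongly monotone maps, convolution does the job, because they form a convex set. The $P$-functions do not. There is a large literature on smoothing the projections and maximum functions that occur in reformulations of complementarity problems, see Chen and Mangasarian [2], Sun and Qi [17] and Qi and Sun [14]. Closest to our question are Gowda and Tawhid [6], who obtain $P_0$-preserving smoothings of particular structured maps, and Song, Gowda and Ravindran [16], who relate the $P$-properties of nonsmooth maps to generalized derivatives. We know of no earlier smoothing that applies to every uniform $P$-function, or even to every Lipschitz-continuous one.

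We answer the question affirmatively in all dimensions. Theorem 3.4 shows that every continuous $P_0$-function on $\Re^n$ is a locally uniform limit of polynomial uniform $P$-functions, whose moduli may tend to zero. It is also a limit of smooth $P_0$-functions whose Jacobian is triangular at each point, after a renumbering of the indices that depends on the point.

Theorem 3.8 gives uniform constants for a uniform $P$-function with modulus $\gamma$ and Lipschitz constant $L$. For every $r>0$ there is a $C^\infty$ approximation with error $O(r)$, second derivatives $O(1/r)$, modulus $\gamma^3/(128nL^2)$ and Lipschitz constant $128L^3/\gamma^2$. Its Jacobian converges to that of $F$ wherever the latter exists.

These results resemble theorems on approximating homeomorphisms by diffeomorphisms, another problem in which convolution fails. That problem depends strongly on the dimension. See [4] for bi-Lipschitz maps of the plane, the preprint [12] for Sobolev maps in dimension three, and [5] for obstructions in dimension four. Those works do not address the $P$-property, and we do not use them.

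Our construction inserts two interlaced staircase functions into the classical Yosida regularization and convolves afterwards. It was suggested by Whitehead's idea [18] of smoothing a manifold along a transverse field.

Section 2 collects known facts. The approximation theorems are proved in Section 3 and applied to continuation methods in Section 4. Section 5 discusses their scope.

Some notation: $I:=\{1,\dots,n\}$, $I_n$ is the identity matrix with columns $e_j$, and $\mathrm{id}$ is the identity map. The Euclidean and maximum norms, and the matrix norms they induce, are $\|\cdot\|$ and $\|\cdot\|_\infty$. The set $B(x,r)$ is an open Euclidean ball. Functions of one variable act on vectors componentwise, and $s^+:=\max\{s,0\}$. When two points $x,\tilde x$ are under consideration, we write $\Delta x:=x-\tilde x$ and $\Delta G:=G(x)-G(\tilde x)$.

We fix a radial $C^\infty$ function $\rho\ge0$ with integral one and compact support in $B(0,1)$, and put $\rho_r(x):=r^{-n}\rho(x/r)$. With $c_\rho:=\sum_j\int|\partial_j\rho|$, every continuous $g:\Re^n\to\Re^n$ satisfies

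$$\|(g*\rho_r)'(x)\|_\infty\le \frac{c_\rho}{r}\sup_{B(x,r)}\|g\|. \tag{1}$$

## 2 Background Material

**Definition 2.1** *For $F:\Re^n\to\Re^n$, a solution of NCP(F) is a pair $z=(x,y)$ with $x\ge0$, $y\ge0$, $x^Ty=0$ and $y=F(x)$. For $\mu\ge0$, put*

$$\varphi_\mu(a,b):=a+b-\sqrt{(a-b)^2+4\mu},\qquad F_{\varphi_\mu}(z):=\begin{pmatrix}F(x)-y\\ (\varphi_\mu(x_i,y_i))_{i\in I}\end{pmatrix}.$$

This is the operator used in [7]. We have $\varphi_0=2\min$ and $|\varphi_\mu-\varphi_0|\le2\sqrt\mu$. In particular, the zeros of $F_{\varphi_0}$ are the solutions of NCP(F).

**Definition 2.2** *A map $F:\Re^n\to\Re^n$ is a $P_0$-function, a $P$-function, or a uniform $P$-function with modulus $\gamma>0$ if, for all $x\ne\tilde x$, some index $i$ with $\Delta x_i\neq0$ satisfies, respectively,*

$$\Delta x_i\Delta F_i\ge0,\qquad \Delta x_i\Delta F_i>0,\qquad \Delta x_i\Delta F_i\ge\gamma\|\Delta x\|^2 .$$

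A matrix defines a $P$-function ($P_0$-function) exactly when its principal minors are positive (nonnegative) [3]. It is then called a $P$-matrix ($P_0$-matrix).

Three facts follow directly from the definition.

- Pointwise limits of $P_0$-functions are $P_0$-functions.
- A $P$-function is injective, and the inverse of a bijective one is a $P$-function.
- If $F$ is a $P_0$-function and $\theta:\Re\to\Re$ is nondecreasing, then $F\circ\theta$ is a $P_0$-function. If $\theta(x)\ne\theta(\tilde x)$, use the index belonging to this pair. Otherwise use any index with $\Delta x_i\ne0$.

Part (a) of the next lemma is from Moré and Rheinboldt [11, Section 5], and part (b) from Moré [10]. Part (c) is Hadamard's theorem [13, 5.3.10] together with the mean value inequality for the inverse.

**Lemma 2.3** *(a) A $C^1$ map $G:\Re^n\to\Re^n$ is a $P_0$-function if and only if all its Jacobians are $P_0$-matrices. If they are all $P$-matrices, then $G$ is a $P$-function.*

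*(b) For a continuous uniform $P$-function $F$, NCP(F) has exactly one solution.*

*(c) Let $|\cdot|$ be a norm on $\Re^m$, and let $H:\Re^m\to\Re^m$ be $C^1$ with $|u|\le c|H'(x)u|$ for all $x,u$. Then $|\Delta x|\le c|\Delta H|$ for all $x,\tilde x$.*

The following lemma explains why a smoothing should preserve the $P_0$-property. Sufficiency is [7, Theorem 3.5]. Necessity is left open there, but follows easily.

**Lemma 2.4** *Let $G$ be $C^1$ and $\mu>0$. Then $G'_{\varphi_\mu}(z)$ is nonsingular for all $z\in\Re^{2n}$ if and only if $G$ is a $P_0$-function.*

**Proof.** With $s_i:=(x_i-y_i)/\sqrt{(x_i-y_i)^2+4\mu}$ and $D:=\mathrm{diag}(1-s_i)$,

$$G'_{\varphi_\mu}(z)=\begin{pmatrix}G'(x)&-I_n\\ D&2I_n-D\end{pmatrix}. \tag{2}$$

This matrix is nonsingular exactly when $G'(x)+\mathrm{diag}((1-s_i)/(1+s_i))$ is. For fixed $x$ and varying $y$, the second summand runs through all positive definite diagonal matrices. By [8, Lemma 4.1], all these sums are nonsingular if and only if $G'(x)$ is a $P_0$-matrix. Now apply Lemma 2.3 (a). □

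We also need two standard topological facts. The first uses a familiar coercivity argument, cf. [7, 15].

**Lemma 2.5** *If $F$ is a continuous $P_0$-function and $\lambda>0$, then $F+\lambda\,\mathrm{id}$ is a $P$-function and a homeomorphism of $\Re^n$.*

**Proof.** The $P$-property is clear. By invariance of domain, it remains to show that the map is proper.

Let $\|x^k\|\to\infty$. On a subsequence, $|x_i^k|\to\infty$ for all $i$ in a nonempty set $J$, while the other components stay bounded. Replacing the components in $J$ by zero gives a bounded sequence $\{\tilde x^k\}$. For each large $k$, some $i\in J$ satisfies $x_i^k(F_i(x^k)-F_i(\tilde x^k))\ge0$. Hence

$$|F_i(x^k)+\lambda x_i^k|\ge\lambda|x_i^k|-|F_i(\tilde x^k)|\to\infty. \qquad\square$$

**Lemma 2.6** *Let $H,H_k:\Re^m\to\Re^m$ be continuous and injective, with $H_k\to H$ locally uniformly. Let $K$ be a compact subset of the range of $H$. Then $K$ lies in the range of $H_k$ for large $k$, and $H_k^{-1}\to H^{-1}$ uniformly on $K$.*

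**Proof.** By invariance of domain, $H^{-1}$ is defined and continuous on a compact neighbourhood $K_0$ of $K$. Thus $\eta_k:=\max_{v\in K_0}\|H_k(H^{-1}(v))-v\|\to0$.

For large $k$ and all $y\in K$, the map $v\mapsto y+v-H_k(H^{-1}(v))$ sends the closed ball of radius $\eta_k$ about $y$ into itself. Brouwer's theorem gives a fixed point $v$, and $H_k^{-1}(y)=H^{-1}(v)$. The claim follows from the uniform continuity of $H^{-1}$ on $K_0$. □

## 3 Smoothing Method

We first show what goes wrong with convolution. The underlying reason, that averages of $P$-matrices need not be $P_0$-matrices, is well known.

**Example 3.1** Let

$$F(x):=x+8\begin{pmatrix}\min\{x_1^+-x_2^+,0\}\\ \min\{x_2^+-x_1^+,0\}\end{pmatrix}.$$

For any two points we have $\Delta F=M\Delta x$, where

$$M=I_2+8D_1\begin{pmatrix}1&-1\\-1&1\end{pmatrix}D_2$$

and $D_1,D_2$ are diagonal with entries in $[0,1]$. These matrices form a compact set, and their principal minors are at least one. So $F$ is a Lipschitz-continuous uniform $P$-function. The solution of NCP(F) is $z^*=0$.

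The sectors $\{0<x_1<x_2\}$ and $\{x_2>x_1^+\}$ have $\rho_r$-mass $1/8$ and $3/8$. Consequently

$$(F*\rho_r)'(0)=\begin{pmatrix}2&-3\\-3&2\end{pmatrix}\quad\text{for every }r>0.$$

Thus $G=F*\rho_r$ is never a $P_0$-function. Since $G'(0)+I_2$ is singular, the matrix (2) is singular at $z^*$ for all $r,\mu>0$.

Our main tool is a pair of staircases. Fix a $C^\infty$ function $\theta_1$ with

$$0\le\theta_1'\le5,\qquad\theta_1(s+1)=\theta_1(s)+1,\qquad\theta_1(s)=0\ \text{ for }|s|\le3/8 .$$

For $h>0$ put

$$\theta_h(s):=h\,\theta_1(s/h),\qquad\sigma_h(s):=\theta_h(s-h/2)+h/2 .$$

Both functions differ from the identity by at most $h$. We call the open intervals $(kh-3h/8,\,kh+3h/8)$, with $k$ an integer, the *steps* of $\theta_h$. The function $\theta_h$ is constant on each step, whereas $\sigma_h'$ vanishes outside the intervals $(kh-h/8,\,kh+h/8)$. Therefore:

$$\text{an interval of length at most }h/4\text{ on which }\sigma_h\text{ is not constant lies in a step of }\theta_h. \tag{3}$$

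**Definition 3.2** *A matrix $N\in\Re^{n\times n}$ is split if, for some $J\subseteq I$, the rows with index outside $J$ vanish and the submatrix $N_{JJ}$ is diagonal with nonnegative entries.*

A split matrix is triangular after a simultaneous permutation of rows and columns, and it is a $P_0$-matrix.

The next lemma contains the main idea. Consider the equation $R(\theta_h(w))+\lambda w=x$. While $w_j$ lies in a step, a change of $x_j$ is absorbed by $w_j$ alone. While it does not, $\sigma_h(w_j)$ does not move.

**Lemma 3.3** *Let $R$ be a continuous $P_0$-function and $\lambda,h,r>0$. Then*

$$W:=(R\circ\theta_h+\lambda\,\mathrm{id})^{-1}\quad\text{and}\quad S:=\sigma_h\circ W$$

*are well-defined and continuous on $\Re^n$. Suppose that each $W_i$ has oscillation at most $h/4$ on $B:=B(x,r)$, and let $J:=\{i\,|\,S_i\text{ is not constant on }B\}$. Then*

$$\partial W/\partial x_j=e_j/\lambda\ \text{ on }B\quad(j\in J), \tag{4}$$

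*and $(S*\rho_r)'(x)$ is split with index set $J$.*

**Proof.** Since $R\circ\theta_h$ is a $P_0$-function, $X:=R\circ\theta_h+\lambda\,\mathrm{id}$ is a homeomorphism by Lemma 2.5.

Let $j\in J$. By (3), the interval $W_j(B)$ lies in a step of $\theta_h$. For $w\in W(B)$ and small $|s|$, we thus have $X(w+se_j)=X(w)+\lambda se_j$. This proves (4).

It follows that $\partial S/\partial x_j=\sigma_h'(W_j)e_j/\lambda$ on $B$. Hence column $j$ of $(S*\rho_r)'(x)$ is a nonnegative multiple of $e_j$. The rows with index outside $J$ vanish by the definition of $J$. □

We can now prove our first main result.

**Theorem 3.4** *Let $F:\Re^n\to\Re^n$ be continuous and $\mu>0$. The following are equivalent.*

*(a) $F$ is a $P_0$-function.*

*(b) $F$ is a locally uniform limit of $C^\infty$ maps whose Jacobians are split at every point of $\Re^n$.*

*(c) $F$ is a locally uniform limit of polynomial maps, each of which is a uniform $P$-function on $\Re^n$.*

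*(d) $F$ is a locally uniform limit of $C^1$ maps $G$ for which $G'_{\varphi_\mu}(z)$ is nonsingular for all $z\in\Re^{2n}$.*

**Proof.** The implications (c) ⇒ (d) ⇒ (a) follow from Lemma 2.4, since limits of $P_0$-functions are $P_0$-functions.

For the other two, it suffices to approximate on a cube $K=[-m,m]^n$. Fix $\varepsilon>0$. Choose a nondecreasing $C^\infty$ function $\pi:\Re\to[-m-1,m+1]$ such that $\pi(s)=s$ for $|s|\le m$ and $\pi'$ is bounded. If $G$ has split Jacobians on $K_1:=[-m-1,m+1]^n$, then $G\circ\pi$ has split Jacobians everywhere and equals $G$ on $K$.

*(a) ⇒ (b).* By Lemma 2.5, $R:=(F+\varepsilon\,\mathrm{id})^{-1}$ is a continuous $P$-function. Define $W$ and $S$ as in Lemma 3.3 with $\lambda=h$. As $h\to0$, the maps $R\circ\theta_h+h\,\mathrm{id}$ converge locally uniformly to $R$. By Lemma 2.6, $W$ converges uniformly on $K$ to $F+\varepsilon\,\mathrm{id}$, and hence so does $S$. Fix $h$ such that $\|S-F-\varepsilon\,\mathrm{id}\|\le\varepsilon$ on $K$.

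Next choose $r$ so small that $\|S*\rho_r-S\|\le\varepsilon$ on $K$ and that the oscillation condition of Lemma 3.3 holds for every $x\in K_1$. Then $(S*\rho_r)\circ\pi$ has split Jacobians everywhere. On $K$ it differs from $F$ by at most $\varepsilon(2+\|x\|)$.

*(b) ⇒ (c).* It suffices to approximate a $C^\infty$ map $G$ with split Jacobians. After composing with $\pi$, we may assume that $G$ and $G'$ are bounded. Let $\mathcal K$ be the compact set of $P_0$-matrices of norm at most $\sup\|G'\|$. Since the $P$-matrices form an open set, there is an $\eta\in(0,\varepsilon/2]$ such that

$$N+\varepsilon I_n+E\ \text{ is a $P$-matrix whenever }N\in\mathcal K,\ \|E\|\le3\eta. \tag{5}$$

Choose a $C^\infty$ function $\chi:\Re^n\to[0,1]$ that equals one on $K$, has compact support in some ball $B(0,d)$, and satisfies $\|\nabla\chi\|\,\|G\|\le\eta$. Then $(\chi G)'$ is everywhere within $\eta$ of $\mathcal K$. By the Weierstrass theorem for $C^1$ maps, there is a polynomial map $p$ with

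$$\|p-\chi G\|\le\eta,\qquad\|p'-(\chi G)'\|\le\eta\qquad\text{for }\|x\|\le3d.$$

For a positive integer $l$, the polynomial map $g(x):=(\|x\|/(2d))^{2l}x$ satisfies $u^Tg'(x)u\ge(\|x\|/(2d))^{2l}\|u\|^2$. Take $l$ so large that $\|g\|,\|g'\|\le\eta$ for $\|x\|\le d$, and $(\|x\|/(2d))^{2l}\ge\|p'(x)\|$ for $\|x\|\ge3d$. Put

$$Q:=p+g+\varepsilon\,\mathrm{id}.$$

On $K$ we have $\|Q-G\|\le\varepsilon(1+\|x\|)$. For $\|x\|\le d$, the matrix $Q'(x)$ is a $P$-matrix by (5). For $\|x\|\ge d$, we have $u^TQ'(x)u\ge\frac\varepsilon2\|u\|^2$. So $Q$ is a $P$-function by Lemma 2.3 (a).

It remains to find a modulus. Let $c:=\max_{\|x\|\le d}\|Q'(x)\|$ and $\tau_0:=\varepsilon/(2\varepsilon+4c)$. Given $x\ne\tilde x$, let $\tau$ be the fraction of the segment between them that lies in $B(0,d)$. If $\tau\le\tau_0$, then

$$n\max_i\Delta x_i\Delta Q_i\ge\Delta x^T\Delta Q\ge\Big((1-\tau)\frac\varepsilon2-\tau c\Big)\|\Delta x\|^2\ge\frac\varepsilon4\|\Delta x\|^2.$$

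If $\tau>\tau_0$, then $x=\tilde x+su$ with $\|u\|=1$, $0\le s\le2d/\tau_0$ and $\|\tilde x\|\le d+2d/\tau_0$. On the compact set of all such triples $(\tilde x,s,u)$, consider the continuous function

$$\max_i\ u_i\int_0^1\big(Q'(\tilde x+tsu)u\big)_i\,dt .$$

For $s>0$ it equals $\max_i\Delta x_i\Delta Q_i/\|\Delta x\|^2$ and is positive. For $s=0$ it is positive because $Q'(\tilde x)$ is a $P$-matrix. It therefore has a positive minimum, and $Q$ is a uniform $P$-function. □

The theorem also covers a continuous $P_0$-function given only on $\Re^n_+$, since $x\mapsto F(x^+)$ is then a continuous $P_0$-function on $\Re^n$.

For Lipschitz-continuous $F$, we now seek constants that do not depend on the accuracy. The following variant of the uniform $P$-property is convenient.

**Definition 3.5** *Let $\alpha,\beta>0$. A map $G:\Re^n\to\Re^n$ is of type $(\alpha,\beta)$ if, for all $x\ne\tilde x$, some index $i$ satisfies*

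$$|\Delta x_i|\ge\alpha\|\Delta x\|_\infty,\qquad \mathrm{sgn}(\Delta x_i)\,\Delta G_i\ge\beta\|\Delta x\|_\infty .$$

*A matrix is of type $(\alpha,\beta)$ if the associated linear map is.*

If $M$ is of type $(\alpha,\beta)$ and $\|E\|_\infty\le\beta/2$, then $M+E$ is of type $(\alpha,\beta/2)$.

**Lemma 3.6** *If all Jacobians of a $C^1$ map $G$ are of type $(\alpha,\beta)$, then $G$ is a uniform $P$-function with modulus $\alpha\beta/n$.*

**Proof.** Fix $x\ne\tilde x$. For each $i$, choose $d_i\in[0,1]$ minimizing $|(1-d_i)\Delta x_i/\alpha+d_i\Delta G_i/\beta|$. Define $H_i(v):=(1-d_i)v_i/\alpha+d_iG_i(v)/\beta$.

By assumption, $\|H'(v)u\|_\infty\ge\|u\|_\infty$ for all $v,u$. Lemma 2.3 (c) gives an index $i$ with $|\Delta H_i|\ge\|\Delta x\|_\infty$. By the choice of $d_i$, every number between $\Delta x_i/\alpha$ and $\Delta G_i/\beta$ has absolute value at least $\|\Delta x\|_\infty$. Hence $\Delta x_i\Delta G_i\ge\alpha\beta\|\Delta x\|_\infty^2\ge\alpha\beta\|\Delta x\|^2/n$. □

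For $0<\lambda\le1/4$, let $\mathcal F_\lambda$ be the class of uniform $P$-functions with modulus $4\lambda$ and Lipschitz constant $1$. For $F\in\mathcal F_\lambda$, the map $F-2\lambda\,\mathrm{id}$ is a $P$-function. By Lemma 2.5, we may therefore define

$$R:=(F-\lambda\,\mathrm{id})^{-1}-\lambda\,\mathrm{id}.$$

Thus $R(q)=\xi-\lambda q$ for $q=F(\xi)-\lambda\xi$.

Take $\xi\ne\tilde\xi$, and let $i$ be the index given by Definition 2.2. Then $\Delta\xi_i$ and $\Delta F_i$ have a common sign $s$. Both are at most $\|\Delta\xi\|$ in absolute value, so both are at least $4\lambda\|\Delta\xi\|$ in absolute value. Since $\|\Delta q\|\le2\|\Delta\xi\|$, we obtain

$$s\,\Delta q_i\ge3\lambda\|\Delta\xi\|,\qquad s\,\Delta R_i\ge2\lambda\|\Delta\xi\|,\qquad\|\Delta R\|\le2\|\Delta\xi\|.$$

Consequently, for all $q\ne\tilde q$ there is an index $i$ with

$$\Delta q_i\Delta R_i>0,\qquad|\Delta R_i|\ge\lambda\|\Delta R\|,\qquad\|\Delta R\|\le\|\Delta q\|/\lambda. \tag{6}$$

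We now switch the staircases on gradually. For $h>0$ and $t\in[0,1]$, put $\theta^t:=(1-t)\,\mathrm{id}+t\theta_h$ and $\sigma^t:=(1-t)\,\mathrm{id}+t\sigma_h$. Both are nondecreasing with Lipschitz constant $5$. Using Lemma 2.5 again, define

$$X_t:=R\circ\theta^t+\lambda\,\mathrm{id},\qquad W_t:=X_t^{-1},\qquad V_t:=\mathrm{id}-\lambda W_t,\qquad T_t:=\lambda\,\mathrm{id}+\sigma^t\circ W_t .$$

Note that $T_0=F$. A superscript $A$ marks the same maps built from another function $A\in\mathcal F_\lambda$.

**Lemma 3.7** *Let $F,A\in\mathcal F_\lambda$, $h>0$ and $t,\tilde t\in[0,1]$.*

*(a) $T_t$ is of type $(\lambda,\lambda^2)$, and $\|\Delta V_t\|\le\|\Delta x\|_\infty/\lambda$. The maps $W_t$ and $T_t$ have Lipschitz constants $\frac54\lambda^{-2}$ and $7\lambda^{-2}$.*

*(b) $\|T_t(x)-T_{\tilde t}(x)\|\le7\sqrt n\,\lambda^{-3}h\,|t-\tilde t|$ for all $x$.*

*(c) $\|T_t(x)-T_t^A(x)\|\le13\lambda^{-3}\sup_{B(x,\sqrt n h)}\|F-A\|$ for all $x$.*

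*(d) If $A$ is affine, then $T_t^A$ is $C^\infty$ and its Jacobians are of type $(\lambda,\lambda^2)$. Moreover, $\|(T_t^A)'(x)-(T_t^A)'(\tilde x)\|_\infty\le c_1\|\Delta x\|/h$, where $c_1$ depends only on $n$ and $\lambda$.*

*(e) If $h\ge10\lambda^{-2}r$, then all Jacobians of $T_1*\rho_r$ are of type $(\lambda,\lambda^2)$.*

**Proof.** (a) We omit the subscript $t$. Fix $x\ne\tilde x$, and let $m$ be the largest $|\Delta x_i|$ among the indices with $\Delta x_i\Delta W_i\ge0$. Put $m=0$ if there is no such index. We have $V=R\circ\theta^t\circ W$ and $\Delta x=\Delta V+\lambda\Delta W$.

If $\Delta V\ne0$, then (6) gives an index $i$ for which $\Delta V_i$ and $\Delta W_i$ have the same sign and $|\Delta V_i|\ge\lambda\|\Delta V\|$. Then $\Delta x_i$ has this sign too, and $|\Delta x_i|\ge|\Delta V_i|$. In all cases, therefore,

$$\|\Delta V\|\le m/\lambda\le\|\Delta x\|_\infty/\lambda .$$

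An index $j$ with $\Delta x_j\Delta W_j<0$ satisfies $|\Delta x_j|\le|\Delta V_j|\le m/\lambda$. Hence $m\ge\lambda\|\Delta x\|_\infty$. At an index $i$ defining $m$, monotonicity of $\sigma^t$ gives $\mathrm{sgn}(\Delta x_i)\Delta T_i\ge\lambda m$. So $T$ is of type $(\lambda,\lambda^2)$.

Finally, $\|\Delta W\|\le\lambda^{-1}(1+\lambda^{-1})\|\Delta x\|\le\frac54\lambda^{-2}\|\Delta x\|$, and $\lambda+\frac{25}4\lambda^{-2}\le7\lambda^{-2}$.

(b) Put $w:=W_{\tilde t}(x)$ and $e:=\sqrt n\,h|t-\tilde t|$. Both $\|\theta^t(w)-\theta^{\tilde t}(w)\|$ and $\|\sigma^t(w)-\sigma^{\tilde t}(w)\|$ are at most $e$. By (6), $\|X_t(w)-x\|\le e/\lambda$, so $\|w-W_t(x)\|\le\frac54\lambda^{-3}e$ by (a). Therefore

$$\|T_t(x)-T_{\tilde t}(x)\|\le\tfrac{25}4\lambda^{-3}e+e\le7\lambda^{-3}e .$$

(c) Put $w:=W_t(x)$, $q:=\theta^t(w)$ and $\xi:=R(q)+\lambda q=x-\lambda(w-q)$. Then $\xi\in B(x,\sqrt nh)$ and $q=F(\xi)-\lambda\xi$. Let $\tilde q:=A(\xi)-\lambda\xi$ and $e:=\|q-\tilde q\|=\|F(\xi)-A(\xi)\|$. Since $R^A(\tilde q)-R(q)=\lambda(q-\tilde q)$, (6) for $R^A$ yields

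$$\|X_t^A(w)-x\|=\|R^A(q)-R(q)\|\le e/\lambda+\lambda e\le2e/\lambda .$$

By (a), $\|w-W_t^A(x)\|\le\frac52\lambda^{-3}e$. Applying $\sigma^t$ proves the claim.

(d) Here $R^A$ is affine, and its matrix has norm at most $1/\lambda$. So $X_t^A$ is $C^\infty$. By (a), its Jacobians have inverses of norm at most $\frac54\lambda^{-2}$. The second derivatives of $\theta^t$ and $\sigma^t$ are bounded by $\max|\theta_1''|/h$. Smoothness and the estimate now follow from the inverse function theorem and the chain rule. The type passes from $T_t^A$ to its Jacobians by taking limits of difference quotients.

(e) Fix $x$. By (a), Lemma 3.3 applies to $W=W_1$ on $B=B(x,r)$. Let $S$ and $J$ be as in that lemma. Then $M:=(T_1*\rho_r)'(x)=\lambda I_n+N$, where $N$ is a weighted average of $S'$ over $B$.

Let $\|u\|_\infty=1$. If $|u_j|\ge\lambda$ for some $j\notin J$, then $(Mu)_j=\lambda u_j$, and $j$ is the required index.

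Otherwise choose $i$ with $|u_i|=1$, and consider a point of $B$ where $W$ is differentiable. By (4), the columns of $V_1'$ with index in $J$ vanish there. The remaining components of $u$ are smaller than $\lambda$ in absolute value, so (a) gives $\|V_1'u\|\le1$. Hence

$$\lambda u_i(W'u)_i=1-u_i(V_1'u)_i\ge0 .$$

Since $\sigma_h'\ge0$, it follows that $u_i(S'u)_i\ge0$ almost everywhere on $B$. Averaging gives $u_i(Mu)_i\ge\lambda$, so $i$ is the required index. □

Our second main result combines (d) and (e). We use $t=1$ where $F$ is rough, and lower $t$ to zero in regions where $F$ is nearly affine.

**Theorem 3.8** *Let $F:\Re^n\to\Re^n$ be a uniform $P$-function with modulus $\gamma$ and Lipschitz constant $L$. There are $C^\infty$ maps $F^r$, $r>0$, and a constant $C$ depending only on $n,L,\gamma$ such that the following hold.*

*(a) $F^r$ is a uniform $P$-function with modulus $\gamma^3/(128nL^2)$ and Lipschitz constant $128L^3/\gamma^2$.*

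*(b) $\|F^r-F\|\le Cr$ on $\Re^n$, and $(F^r)'$ has Lipschitz constant $C/r$.*

*(c) If $F$ is differentiable at $x$, then $F^r=F*\rho_r$ near $x$ for all sufficiently small $r$, and $(F^r)'(x)\to F'(x)$ as $r\to0$.*

**Proof.** Dividing by $L$, we may assume that $L=1$. Then $F\in\mathcal F_\lambda$ with $\lambda=\gamma/4$. Choose positive constants $k_1,k_2,\delta$, depending only on $n$ and $\lambda$, such that $k_1\ge10\lambda^{-2}$ and

$$\max\Big\{\frac{c_1}{k_1},\ \ \frac{7\sqrt n\,(1+c_\rho)}{\lambda^3k_2},\ \ \frac{13c_\rho\delta}{\lambda^3}\Big\}\le\frac{\lambda^2}6. \tag{7}$$

Given $r$, put $h:=k_1r$ and $\ell:=k_2h$. Then $r<\ell$ and $\sqrt nh<\ell$.

Let $Z$ be the set of points $x^0$ for which some affine $A\in\mathcal F_\lambda$ satisfies

$$\|F-A\|\le\delta r\quad\text{on }B(x^0,4\ell). \tag{8}$$

Define

$$\omega(x):=\min\big\{1,(\mathrm{dist}(x,Z)/\ell-1)^+\big\},\qquad\Phi(x):=T_{\omega(x)}(x),\qquad F^r:=\Phi*\rho_r,$$

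where $\omega\equiv1$ if $Z$ is empty. The function $\omega$ has Lipschitz constant $1/\ell$.

(a) By Lemma 3.7 (a), (b) and (7), both $\Phi$ and $F^r$ have Lipschitz constant

$$7\lambda^{-2}+7\sqrt n\,\lambda^{-3}/k_2\le8\lambda^{-2}=128/\gamma^2.$$

Fix $x$ and put $t:=\omega(x)$. On $B(x,r)$, Lemma 3.7 (b) gives $\|\Phi-T_t\|\le7\sqrt n\,\lambda^{-3}r/k_2$. By (1) and (7),

$$\|(F^r)'(x)-(T_t*\rho_r)'(x)\|_\infty\le\lambda^2/6. \tag{9}$$

If $t=1$, then $(F^r)'(x)$ is of type $(\lambda,\lambda^2/2)$ by (9) and Lemma 3.7 (e).

If $t<1$, there is an $x^0\in Z$ with $\|x-x^0\|<2\ell$. Take $A$ as in (8). Since $B(x,r+\sqrt nh)\subseteq B(x^0,4\ell)$, Lemma 3.7 (c) gives $\|T_t-T_t^A\|\le13\lambda^{-3}\delta r$ on $B(x,r)$. By (1) and (7),

$$\|(T_t*\rho_r)'(x)-(T_t^A*\rho_r)'(x)\|_\infty\le\lambda^2/6. \tag{10}$$

Lemma 3.7 (d) gives

$$\|(T_t^A*\rho_r)'(x)-(T_t^A)'(x)\|_\infty\le c_1r/h\le\lambda^2/6. \tag{11}$$

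By (9)–(11), $(F^r)'(x)$ is within $\lambda^2/2$ of $(T_t^A)'(x)$, which is of type $(\lambda,\lambda^2)$. So $(F^r)'(x)$ is again of type $(\lambda,\lambda^2/2)$.

Lemma 3.6 now yields the modulus $\lambda^3/(2n)=\gamma^3/(128n)$.

(b) Since $T_0=F$, Lemma 3.7 (b) gives $\|\Phi-F\|\le7\sqrt n\,\lambda^{-3}k_1r$. Also $\|F^r-\Phi\|\le8\lambda^{-2}r$. The second derivatives of $F^r$ are $O(1/r)$, because $(F^r)'=\Phi'*\rho_r$ and $\|\Phi'\|\le8\lambda^{-2}$ almost everywhere.

(c) Let $A$ be the linearization of $F$ at $x$. Taking limits of difference quotients shows that $A\in\mathcal F_\lambda$. Since $\ell/r$ is constant, $\sup_{B(x,4\ell)}\|F-A\|=o(r)$. Hence $x\in Z$ for small $r$. Then $\Phi=F$ on $B(x,\ell)$, and $F^r=F*\rho_r$ on $B(x,\ell-r)$. Applying (1) to $F-A$ shows that $(F^r)'(x)\to F'(x)$. □

By Rademacher's theorem and bounded convergence, $F^r\to F$ in $W^{1,p}_{loc}$ for every $1\le p<\infty$. The order $1/r$ in (b) cannot be improved at accuracy $O(r)$, as second differences of $F(x)=2x+|x|$ at the origin show.

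## 4 Continuation Method

We first obtain a version of [7, Theorem 3.13] in which $F$ need not be differentiable. The maps $G^k$ below exist by Theorem 3.4 and can be taken to be polynomials.

**Theorem 4.1** *Let $F$ be a continuous uniform $P$-function, and let $z^*$ solve NCP(F). Let $G^k$ be $C^1$ $P$-functions converging locally uniformly to $F$, let $0<\mu_k\to0$, and put $H_k:=G^k_{\varphi_{\mu_k}}$. Then all Jacobians of $H_k$ are nonsingular, and $H_k$ has exactly one zero for large $k$. Every sequence with $H_k(z^k)\to0$ converges to $z^*$.*

**Proof.** Nonsingularity follows from Lemma 2.4.

For any $P$-function $G$ and any $\mu\ge0$, the map $G_{\varphi_\mu}$ is injective. Indeed, two distinct points with equal images would satisfy $\Delta y=\Delta G$ and $\Delta x\ne0$. Hence $\Delta x_i\Delta y_i>0$ for some $i$. This is impossible, since $\varphi_\mu$ increases strictly when both of its arguments do.

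Thus $H_k$ and $F_{\varphi_0}$ are injective, and $H_k\to F_{\varphi_0}$ locally uniformly. The range of $F_{\varphi_0}$ is open and contains $0$. Both remaining claims follow from Lemma 2.6, applied to a small closed ball about $0$. □

In the Lipschitz-continuous case, a fixed number of damped Newton steps per parameter update is enough. With $F^r$ from Theorem 3.8, let $H^r$ denote $F^r_{\varphi_\mu}$ for $\mu=r^2$.

**Algorithm 4.2** *(Continuation with a smoothed function)*

(S.0): Select $z^0\in\Re^{2n}$, $r_0>0$, $\tau\in(0,1]$ and a positive integer $m$. Put $k:=0$.

(S.1): Starting from $z^k$, perform $m$ steps $z\leftarrow z-\tau\,(H^{r_k})'(z)^{-1}H^{r_k}(z)$. Call the result $z^{k+1}$.

(S.2): Put $r_{k+1}:=r_k/2$, increase $k$ by one and return to (S.1).

**Theorem 4.3** *Let $F$ be a uniform $P$-function with modulus $\gamma$ and Lipschitz constant $L$, and let $z^*$ solve NCP(F). There is a constant $c\ge1$, depending only on $n,L,\gamma$, with the following property. If $\tau=1/(5c^4)$, $m\ge4/\tau$ and $r_0\ge\|F_{\varphi_0}(z^0)\|$, then Algorithm 4.2 is well-defined and*

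$$\|z^k-z^*\|\le4c^2\,2^{-k}r_0\quad\text{for all }k.$$

**Proof.** We claim that, for a suitable $c\ge1$ and all $r,z,\tilde z$,

$$\|(H^r)'(z)^{-1}\|\le c,\qquad\|(H^r)'(z)-(H^r)'(\tilde z)\|\le\frac cr\|z-\tilde z\|,\qquad\|H^r(z)-F_{\varphi_0}(z)\|\le cr. \tag{12}$$

The matrices $M$ with the modulus and norm bound of Theorem 3.8 (a) form a compact set, which contains every $(F^r)'(x)$. Insert such an $M$ for $G'(x)$ in (2), together with any diagonal $D$ with entries in $[0,2]$. The result is nonsingular: a nonzero kernel vector would have the form $(u,Mu)$, and an index with $u_i(Mu)_i>0$ would contradict the second block row. Compactness gives the first bound.

The other two bounds follow from Theorem 3.8 (b). Here we use that $\varphi_{r^2}(a,b)=r\varphi_1(a/r,b/r)$, that $\varphi_1$ has bounded second derivatives, and that $|\varphi_{r^2}-\varphi_0|\le2r$.

Suppose that $\|H^r(z)\|\le5cr$, and let $\hat z$ result from one step in (S.1). By (12),

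$$\|H^r(\hat z)\|\le(1-\tau)\|H^r(z)\|+\frac{c^3\tau^2}{2r}\|H^r(z)\|^2\le\Big(1-\frac\tau2\Big)\|H^r(z)\| .$$

We now show by induction that $\|F_{\varphi_0}(z^k)\|\le4cr_k$. This holds for $k=0$. If it holds for $k$, then $\|H^{r_k}(z^k)\|\le5cr_k$. Since $(1-\tau/2)^m\le e^{-2}<1/5$, we get $\|H^{r_k}(z^{k+1})\|\le cr_k$. Hence $\|F_{\varphi_0}(z^{k+1})\|\le2cr_k=4cr_{k+1}$.

Finally, Lemma 2.3 (c) gives $\|z^k-z^*\|\le c\|H^r(z^k)-H^r(z^*)\|$ for every $r>0$. Letting $r\to0$ yields $\|z^k-z^*\|\le c\|F_{\varphi_0}(z^k)\|\le4c^2r_k$. □

Neither semismoothness of $F$ nor any condition on its generalized Jacobian is assumed.

## 5 Final Remarks

Theorem 3.4 shows that several familiar conditions on Jacobians cannot be told apart by locally uniform approximation. Let $\mathcal C$ be any class of $P_0$-matrices containing $N+\varepsilon I_n$ for all split $N$ and all $\varepsilon>0$. Then the closure of the $C^1$ maps with Jacobians in $\mathcal C$ is the whole class of continuous $P_0$-functions. This applies to the $H$-matrices with positive diagonal, and to the matrices that become positive definite after a positive scaling of their rows. Positive definite Jacobians, in contrast, give only monotone limits.

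Our results are existence theorems. The map $F^r$ is an integral of an implicitly defined function, and evaluating it involves solving equations in $F$. Theorem 4.3 counts Newton steps for $H^r$, not evaluations of $F$.

We have not shown that the modulus can be kept unchanged. Theorem 3.8 loses a factor $128n(L/\gamma)^2$, and without Lipschitz continuity we have no common lower bound on the moduli. We do not know whether some loss is unavoidable.

## References

[1] B. Chen and P. T. Harker: *A non-interior-point continuation method for linear complementarity problems.* SIAM Journal on Matrix Analysis and Applications 14, 1993, pp. 1168–1190.

[2] C. Chen and O. L. Mangasarian: *A class of smoothing functions for nonlinear and mixed complementarity problems.* Computational Optimization and Applications 5, 1996, pp. 97–138.

[3] R. W. Cottle, J.-S. Pang and R. E. Stone: *The Linear Complementarity Problem.* Academic Press, Boston, 1992.

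[4] S. Daneri and A. Pratelli: *Smooth approximation of bi-Lipschitz orientation-preserving homeomorphisms.* Annales de l'Institut Henri Poincaré C 31, 2014, pp. 567–589.

[5] S. K. Donaldson and D. P. Sullivan: *Quasiconformal 4-manifolds.* Acta Mathematica 163, 1989, pp. 181–252.

[6] M. S. Gowda and M. A. Tawhid: *Existence and limiting behavior of trajectories associated with $P_0$-equations.* Computational Optimization and Applications 12, 1999, pp. 229–251.

[7] C. Kanzow: *A new approach to continuation methods for complementarity problems with uniform $P$-functions.* Operations Research Letters 20, 1997, pp. 85–92.

[8] M. Kojima, N. Megiddo, T. Noma and A. Yoshise: *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems.* Lecture Notes in Computer Science 538, Springer-Verlag, Berlin, 1991.

[9] M. Kojima, S. Mizuno and T. Noma: *A new continuation method for complementarity problems with uniform $P$-functions.* Mathematical Programming 43, 1989, pp. 107–113.

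[10] J. J. Moré: *Classes of functions and feasibility conditions in nonlinear complementarity problems.* Mathematical Programming 6, 1974, pp. 327–338.

[11] J. J. Moré and W. C. Rheinboldt: *On $P$- and $S$-functions and related classes of $n$-dimensional nonlinear mappings.* Linear Algebra and its Applications 6, 1973, pp. 45–68.

[12] OpenAI: *Strong diffeomorphic approximation in three dimensions for $p>2$.* Preprint, github.com/openai/math, September 2026.

[13] J. M. Ortega and W. C. Rheinboldt: *Iterative Solution of Nonlinear Equations in Several Variables.* Academic Press, New York, 1970.

[14] L. Qi and D. Sun: *Smoothing functions and smoothing Newton method for complementarity and variational inequality problems.* Journal of Optimization Theory and Applications 113, 2002, pp. 121–147.

[15] G. Ravindran and M. S. Gowda: *Regularization of $P_0$-functions in box variational inequality problems.* SIAM Journal on Optimization 11, 2000, pp. 748–760.

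[16] Y. Song, M. S. Gowda and G. Ravindran: *On characterizations of $P$- and $P_0$-properties in nonsmooth functions.* Mathematics of Operations Research 25, 2000, pp. 400–408.

[17] D. Sun and L. Qi: *Solving variational inequality problems via smoothing-nonsmooth reformulations.* Journal of Computational and Applied Mathematics 129, 2001, pp. 37–62.

[18] J. H. C. Whitehead: *Manifolds with transverse fields in Euclidean space.* Annals of Mathematics 73, 1961, pp. 154–212.
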